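# EXACT DIMENSION BOUNDS FOR GRADIENT CONSISTENT SMOOTHING WITH VARIABLE WIDTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke, Hoheisel and Kanzow (2013) smooth a composition $g\circ G\circ H$, with $g,H$ continuously differentiable and $G$ made of finite max-functions, by convolving each max-function with a symmetric density. They prove gradient consistency under a rank or sign condition. We ask whether these conditions can be dropped if every component receives its own smoothing parameter, which may be adapted to $G$ and $H$ and may vary slowly with the point, but has to serve all $g$. For a density of finite variance, let $d\le\infty$ be the supremum of the dimensions in which it is a marginal of a rotation invariant distribution. We show that such parameters exist for all $G$ and all $C^1$ mappings $H$ on $\mathbb R^n$ if and only if $n\le (d^2+5d+2)/2$. For the uniform density this means $n\le 13$. Beyond the bound there is a topological obstruction.

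**Key Words:** Smoothing method, gradient consistency, integral-convolution, spherical distribution, continuous selection

**Mathematics Subject Classification:** 49J52, 90C26, 60E05, 54C65

## 1 Introduction

Consider the problem of minimizing
$$f(x):=g(G(H(x))),\qquad G(y):=[p_i(y_i)]_{i=1}^m, \tag{1}$$
where $H:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R$ are continuously differentiable and each $p_i$ is a *finite max-function*, i.e., a maximum of finitely many affine functions on $\mathbb R$. In the approach of Chen and Mangasarian [6] and Chen [7], one fixes a density $\rho$ and replaces $p_i$ by
$$s_{p_i}(t,\mu):=\int_{\mathbb R}p_i(t-\mu s)\rho(s)\,ds .$$
The resulting approximation of $f$ is *gradient consistent* if the limits of its gradients, as $\mu\downarrow0$, generate the Clarke subdifferential of $f$. Limits of its critical points are then Clarke stationary.

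Burke, Hoheisel and Kanzow [5, Theorem 4.5] prove gradient consistency at $\bar x$ when $\operatorname{rank}H'(\bar x)=m$ or $\nabla g(G(H(\bar x)))\ge0$. Contrary to a conjecture in the preprint version of [5], some condition is needed even for the plus function $(t)_+=\max\{t,0\}$. Indeed, $(x)_+-\frac12(2x)_+$ vanishes identically, whereas its approximation has the derivative $F(x/\mu)-F(2x/\mu)$, with $F$ the distribution function of $\rho$.

This defect disappears if the second term is smoothed with the parameter $2\mu$. We therefore give each component its own *width* $w_i(x,\mu)$, put
$$s_f(x,\mu):=g\big([s_{p_i}(H_i(x),w_i(x,\mu))]_{i=1}^m\big), \tag{2}$$
and ask:

*Given $G$ and $H$, can the widths be chosen so that (2) is gradient consistent at every point and for every $g$?*

The widths have to tend to zero and to vary slowly in the sense of Definition 3.1. This admits all positive functions that tend to zero locally in the $C^2$ norm.

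Suppose that $\rho$ is a one-dimensional marginal of a rotation invariant distribution on $\mathbb R^d$. We prove in Theorem 4.3 that the answer is positive, for any number of components, whenever
$$n\le\binom{d+3}{2}-2 . \tag{3}$$
If $\rho$ has finite variance and $d$ is maximal, Theorem 5.2 gives, in every larger dimension, a $C^\infty$ mapping $H$ for which no widths work. Thus every density admitted in [5] can be used for $n\le4$, and the uniform density behind Zang's smoothing function [20] can be used exactly for $n\le13$.

The closest earlier result is [5, Theorem 4.5]. Burke and Hoheisel [4] treat convex composite functions under a constraint qualification. For two-layer ReLU losses, Tian and So [19] characterize when the exact chain rule holds. The proof in [5] rests on such a chain rule, while our result also covers points where it fails. Schechtman [17] shows that definable approximations are gradient consistent on a dense open set. Convolution in all $n$ variables needs no qualification, see [11] and, for kernels with unbounded support, [14], but it requires $n$-dimensional integrals. We are not aware of earlier work on the question above.

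Section 2 collects background material. Section 3 reduces gradient consistency to a property of sign patterns. The widths are constructed in Section 4, and Section 5 shows that (3) is sharp. Section 6 contains some final remarks.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $I$ for the identity, $e_j$ for the unit coordinate vectors, and $1[\cdot]$ for the indicator of a statement. The symbol $\sim$ means equality in distribution. The group of upper triangular $q\times q$ matrices with positive diagonal is denoted by $\mathcal R_q$. Note that it is convex.

## 2 Preliminaries

Throughout, $\rho$ is a symmetric probability density on $\mathbb R$ with finite first absolute moment, $F$ is its distribution function, and $X$ is a random variable with density $\rho$.

Let $f$ be locally Lipschitz. Its Clarke subdifferential $\bar\partial f(\bar x)$ is the convex hull of all limits of gradients at points tending to $\bar x$, where any null set may be disregarded [8, Theorem 2.5.1]. A *smoothing function* $s_f(x,\mu)$ is continuously differentiable in $x$ and tends to $f(\bar x)$ as $x\to\bar x$, $\mu\downarrow0$. It is *gradient consistent* at $\bar x$ if
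$$\operatorname{conv}\operatorname*{Lim\,sup}_{x\to\bar x,\ \mu\downarrow0}\nabla_xs_f(x,\mu)=\bar\partial f(\bar x), \tag{4}$$
where $\operatorname{Lim\,sup}$ is the set of all limits along sequences. The inclusion "$\supset$" always holds [5, Lemma 3.1].

**Definition 2.1.** *A density belongs to the class $\mathcal S_d$ if there is a random vector $Y$ in $\mathbb R^d$ such that $u^TY$ has this density for every unit vector $u$.*

These classes are well known, see [10, 18]. They decrease with $d$, they are stable under scaling and mixtures, and $\mathcal S_1$ contains every symmetric density. The vector $Y$ is rotation invariant. Hence $Y\sim RU$, with $U$ uniform on the unit sphere and $R>0$ independent of $U$. By Schoenberg's theorem [18], $\bigcap_d\mathcal S_d$ consists of the scale mixtures of centered normal densities. These include the logistic density [1] and the Student densities.

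**Example 2.2.** For $d\ge2$, a coordinate of $U$ has the density $\rho_d$ proportional to $(1-t^2)^{(d-3)/2}$ on $(-1,1)$, with variance $1/d$. Thus $\rho_d\in\mathcal S_d$. On the other hand $\rho_d\notin\mathcal S_{d+1}$, since the corresponding $Y$ would lie in the unit ball and satisfy $\mathbb E\|Y\|^2=(d+1)/d$. The uniform density is $\rho_3$, and the Epanechnikov density is $\rho_5$.

We use the dimension calculus for semialgebraic sets [3]. Such a set has *complexity at most $c$* if it is a Boolean combination of sign conditions on at most $c$ polynomials of degree at most $c$. By quantifier elimination, a fixed first-order formula applied to sets of bounded complexity defines a set of bounded complexity. A semialgebraic set without interior lies in the zero set of the product of the nonzero polynomials describing it.

For general subsets of Euclidean space, $\dim$ is the topological dimension. We need three facts from [13, Chapters III–V]:

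- A nowhere dense subset of a $k$-manifold has dimension less than $k$.
- A finite union of compact sets of dimension less than $k$ has dimension less than $k$.
- A compact set of dimension less than $k$ has arbitrarily fine finite open covers in which no point lies in more than $k$ members.

## 3 The smoothing setup with variable widths

**Definition 3.1 (Widths).** *Functions $w_i:\mathbb R^n\times(0,\infty)\to(0,\infty)$ that are continuously differentiable in $x$ are called* widths *if*
$$w_i(\cdot,\mu)\to0\quad\text{and}\quad\nabla_x\sqrt{w_i(\cdot,\mu)}\to0\quad\text{locally uniformly as }\mu\downarrow0. \tag{5}$$

Examples are $\mu\,\omega_i(x)$ with $\omega_i$ positive and $C^1$, and all positive functions of $\mu$ alone that tend to zero.

Condition (5) also holds whenever $w_i(\cdot,\mu)\to0$ locally in $C^2$, by Glaeser's inequality [12]. Indeed, let $w>0$ and its Hessian be bounded by $\kappa$ on the unit ball around $x$. Taylor's formula with step length $\sqrt{w(x)/\kappa}$ then gives $\|\nabla w(x)\|\le\frac32\sqrt{\kappa w(x)}$.

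Fix $\bar x$, let $\alpha_i\le\beta_i$ be the one-sided slopes of $p_i$ at $H_i(\bar x)$, and put
$$h_i:=H_i-H_i(\bar x),\qquad J:=\{i\mid\alpha_i<\beta_i,\ \nabla H_i(\bar x)\ne0\}.$$
We call $\vartheta\in\{0,1\}^J$ a *pattern* at $\bar x$ if there are points $x$ arbitrarily close to $\bar x$ with $h_i(x)\neq0$ and $\vartheta_i=1[h_i(x)>0]$ for all $i\in J$. Let $\Delta(\bar x)$ be the convex hull of the patterns, and let
$$L(\bar x):=\operatorname*{Lim\,sup}_{x\to\bar x,\ \mu\downarrow0}\big[F\big(h_i(x)/w_i(x,\mu)\big)\big]_{i\in J}.$$

**Lemma 3.2.** *For any widths, (2) is a smoothing function for (1). If $L(\bar x)\subset\Delta(\bar x)$, it is gradient consistent at $\bar x$ for every $g$. Otherwise, gradient consistency at $\bar x$ fails for some linear $g$.*

*Proof.* By dominated convergence, $s_{p_i}(t,w)=\mathbb E\,p_i(t-wX)$ is continuously differentiable for $w>0$, with $\partial_ws_{p_i}$ bounded. As $t\to H_i(\bar x)$ and $w\downarrow0$, it tends to $p_i(H_i(\bar x))$, and
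$$\partial_ts_{p_i}(t,w)=\mathbb E\,p_i'(t-wX)=\alpha_i+(\beta_i-\alpha_i)F\Big(\frac{t-H_i(\bar x)}{w}\Big)+o(1).$$
In particular, $s_f$ is a smoothing function. With $c:=\nabla g(G(H(\bar x)))$, define the affine mapping
$$v(\theta):=\sum_{i=1}^mc_i\alpha_i\nabla H_i(\bar x)+\sum_{i\in J}c_i(\beta_i-\alpha_i)\theta_i\nabla H_i(\bar x).$$
Since (5) implies $\nabla_xw_i\to0$, the outer limit in (4) equals $v(L(\bar x))$.

For $i\notin J$, the gradient of $p_i\circ H_i$, where it exists, tends to $\alpha_i\nabla H_i(\bar x)$ as $x\to\bar x$. For $i\in J$, the set $\{h_i=0\}$ is null near $\bar x$. Each pattern is attained on an open set. Hence $\bar\partial f(\bar x)=v(\Delta(\bar x))$, which gives the second assertion.

Finally, let $\lambda$ strictly separate some $\theta\in L(\bar x)$ from $\Delta(\bar x)$. Choose $e$ with $e^T\nabla H_i(\bar x)\ne0$ for all $i\in J$. Let $g$ be linear with $c_i(\beta_i-\alpha_i)e^T\nabla H_i(\bar x)=\lambda_i$ for $i\in J$ and $c_i=0$ otherwise. Then $e^Tv(\cdot)=\lambda^T(\cdot)$, so that $v(\theta)\notin\bar\partial f(\bar x)$. $\square$

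For fixed $d$, we call a finite family of unit vectors *thin* if its rank is at most $d$, or if it splits into two nonempty subfamilies whose ranks add up to at most $d+1$.

**Lemma 3.3.** *Let $\rho\in\mathcal S_d$. Let finitely many unit vectors $u_i$ and numbers $\tau_i\in\mathbb R$ satisfy one of the following conditions:*

*a) The family $(u_i)$ is thin.*

*b) The family has rank $d+1$, and there is $z$ with $\tau_i=u_i^Tz$ for all $i$.*

*Then $[F(\tau_i)]_i$ is a convex combination of vectors $\big[1[\tau_i+u_i^T\xi>0]\big]_i$, where $\tau_i+u_i^T\xi\ne0$ for all $i$.*

*Proof.* a) The $u_i$ lie in one subspace of dimension at most $d$, or in the union of two such subspaces with trivial intersection. Apply Definition 2.1 on each of them. Linear functionals on the summands of a direct sum can be prescribed separately, so there is a random vector $\xi$ with $u_i^T\xi\sim X$ for all $i$. Now take the expectation of the indicators.

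b) We may work in $\mathbb R^{d+1}$ with $z=\zeta e_{d+1}$, $\zeta\ge0$. It suffices to find a random vector $Y$ with
$$\Pr(u^TY>0)=F(u^Tz)\quad\text{for all unit vectors }u, \tag{6}$$
and to put $\xi=Y-z$. Note that (6), applied to $\pm u$, gives $\Pr(u^TY=0)=0$. Let $\Gamma$ be a standard normal vector in $\mathbb R^{d+1}$, independent of all other variables.

For $d=1$, put $Y=(X,\sqrt{\zeta^2-X^2})$ if $|X|<\zeta$, and $Y=\Gamma$ otherwise. By the symmetry of $X$,
$$\Pr(u^TY>0)=\Pr(-\zeta<X<\zeta u_2)+\tfrac12\Pr(|X|\ge\zeta)=F(\zeta u_2).$$

For $d\ge2$ we have $X\sim RU_1$. Conditioning on $R$ replaces $z$ by $z/R$, and the assertion of the lemma is preserved under averaging. Hence we may assume that $X=U_1$.

If $\zeta\le1$, put $Y=\chi z+(I-zz^T)^{1/2}\Gamma$, where $\chi$ has the chi distribution with $d-1$ degrees of freedom. With $t=u^Tz$ we have $u^TY\sim\chi t-\sqrt{1-t^2}\,\Gamma_1$. The latter is positive exactly when $\Gamma_1/\sqrt{\Gamma_1^2+\chi^2}<t$. This quotient is distributed like $U_1$, so (6) follows.

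If $\zeta>1$, put $S=X/\sqrt{\zeta^2-X^2}$ and $b=1/(\zeta^2-1)$. On $s^2<b$, the density of $S$ is proportional to
$$(b-s^2)^{(d-3)/2}\Big(1-\frac{b-s^2}{1+b}\Big)^{-d/2},$$
and it vanishes elsewhere. The binomial series of the last factor has positive coefficients. Thus the density is a mixture of scaled copies of $\rho_d,\rho_{d+2},\dots$, and it belongs to $\mathcal S_d$. Let $W$ be a corresponding random vector in $\mathbb R^d$, and put $Y=(W,1)$. For $|u_{d+1}|<1$,
$$\Pr(u^TY>0)=\Pr\Big(S<u_{d+1}\big/\sqrt{1-u_{d+1}^2}\Big)=\Pr(X<\zeta u_{d+1}).$$
For $u=\pm e_{d+1}$, (6) is obvious. $\square$

## 4 Construction of gradient consistent widths

Our widths will essentially have the form $\mu\|B(x)\nabla H_i(x)\|$. The matrix $B(x)$ is to make the directions of the vectors $B(x)\nabla H_i(x)$ almost thin wherever Lemma 3.3 b) is unavailable. Put
$$D:=\binom{d+2}{2}-1,$$
so that (3) reads $n\le D+d+1$. The number $D$ is the dimension of the set of quadratic forms on $\mathbb R^{d+1}$ modulo scaling. A similar count underlies the rank bounds of Barvinok [2] and Pataki [16].

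Fix $N$ and $m$. Let $\Omega$ be the compact set of $m$-tuples of unit vectors in $\mathbb R^N$. For a tuple $a$ of nonzero vectors, $[a]\in\Omega$ denotes its normalization, and matrices act on tuples entrywise. The set $\mathcal T\subset\Omega$ of thin tuples is closed and invariant under $u\mapsto[Cu]$ for invertible $C$. Its open $\delta$-neighborhood $\mathcal T_\delta$ in $\Omega$ is invariant under orthogonal matrices.

**Lemma 4.1.** *For all $c\in\mathbb N$ and $\delta>0$ there is a finite set $\mathcal G\subset\mathcal R_N$ with the following property. If $\mathcal A\subset(\mathbb R^N\setminus\{0\})^m$ is semialgebraic, of dimension less than $D$ and of complexity at most $c$, then some $C\in\mathcal G$ satisfies $[Ca]\in\mathcal T_\delta$ for all $a\in\mathcal A$.*

*Proof.* A *type* $\pi$ consists of the following data:

- a number $q\in\{d+1,d+2\}$ and indices $i_1,\dots,i_q\in\{1,\dots,m\}$;
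- the projection $\Pi:\mathbb R^N\to\mathbb R^q$ onto coordinates $l_1<\dots<l_q$;
- if $q=d+1$, a spanning tree on $\{1,\dots,q\}$ with an index $i(e)$ attached to each edge $e$.

There are finitely many types. We say that $E\in\mathbb R^{q\times N}$ *aligns* a tuple $a$ if each $Ea_{i_j}$ is a nonzero multiple of $e_j$ and, for each edge $e=\{j,l\}$, the entries $j$ and $l$ of $Ea_{i(e)}$ are equal and nonzero. This property is not affected by scaling the $a_i$.

*Step 1: Tuples that are not thin can be aligned.* Let $u\in\Omega\setminus\mathcal T$.

If its rank is at least $d+2$, take $q=d+2$ and choose the type so that $(\Pi u_{i_1},\dots,\Pi u_{i_q})$ has an inverse $W$. Then $W\Pi$ aligns $u$.

If its rank is $d+1$, do the same with $q=d+1$. Join $j$ and $l$ whenever some $W\Pi u_i$ has nonzero entries at both places. This graph is connected, since otherwise $u$ would be thin. Choose a spanning tree together with such indices $i$, and scale the rows of $W$ successively along the tree. Again $W\Pi$ aligns $u$.

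In both cases the same formulas work, continuously, for all tuples near $u$. By compactness of $\Omega\setminus\mathcal T_\delta$ and QR factorization, there are compact sets $\mathcal L_q\subset\mathcal R_q$ such that every $u\notin\mathcal T_\delta$ is aligned, for some type, by a matrix $OR\Pi$ with $O$ orthogonal and $R\in\mathcal L_q$.

*Step 2: A dimension count.* Fix a type, and let $\mathcal N_a$ be the set of matrices aligning $a$. If $W$ is invertible and both $E$ and $WE$ lie in $\mathcal N_a$, then $W$ is diagonal. For $q=d+1$ the tree forces it to be scalar. Hence the fibers of the mapping $(W,E)\mapsto WE$ on $GL_q\times\mathcal N_a$ have dimension at most $q$ if $q=d+2$, and at most $1$ if $q=d+1$. In both cases it follows that
$$\dim\mathcal N_a+\binom q2\le qN-D .$$
Since $\dim\mathcal A<D$, the set of all $E$ such that $OE\in\mathcal N_a$ for some orthogonal $O$ and some $a\in\mathcal A$ has dimension less than $qN$. It therefore lies in the zero set of a nonzero polynomial $P_\pi$, whose degree is bounded in terms of $c,N,m,d$.

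If $[Ca]\notin\mathcal T_\delta$ for some $a\in\mathcal A$, Step 1 gives a type and a matrix $OR\Pi C$ aligning $a$. Thus an invertible matrix $C$ has the desired property as soon as
$$P_\pi(R\Pi C)\ne0\quad\text{for all types }\pi\text{ and all }R\in\mathcal L_q. \tag{7}$$

*Step 3: Solving (7).* Choose $\gamma_1<\dots<\gamma_N$ linearly independent over $\mathbb Q$. Write $P_\pi=\sum_\alpha P_{\pi,\alpha}$, where $P_{\pi,\alpha}\neq0$ is homogeneous of degree $\alpha_j$ in row $j$. The weights $\sum_j\alpha_j\gamma_{l_j}$ are distinct. Let $\alpha^*=\alpha^*(\pi)$ have the least weight, denoted by $\gamma^*$.

Choose an invertible $V$ with $P_{\pi,\alpha^*}(\Pi V)\ne0$ for all $\pi$, and put $C=\operatorname{diag}(\nu^{\gamma_l})V$. With $\Xi=\operatorname{diag}(\nu^{\gamma_{l_j}})$ we have
$$R\Pi C=\Xi\,(\Xi^{-1}R\,\Xi)\,\Pi V .$$
Since $R$ is upper triangular, $\Xi^{-1}R\,\Xi$ tends to the diagonal part of $R$ as $\nu\downarrow0$. Hence, uniformly on $\mathcal L_q$,
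$$\nu^{-\gamma^*}P_\pi(R\Pi C)\to P_{\pi,\alpha^*}(\Pi V)\prod_jR_{jj}^{\alpha_j^*}\ne0 .$$
So (7) holds for small $\nu$.

For fixed $C$, condition (7) is open in the coefficients of $(P_\pi)_\pi$. Polynomials of bounded degree with coefficient vector of norm one form a compact set. Hence finitely many matrices $C$ suffice for all $\mathcal A$. Finally, replace each $C$ by its triangular QR factor. $\square$

We now pass from semialgebraic to continuous families. The induction over the skeleta of a nerve is standard in selection theory, cf. [15]. It is essential that $\mathcal K$ below depends on neither $Z$ nor $a$.

**Proposition 4.2.** *For every $\delta>0$ there is a compact convex set $\mathcal K\subset\mathcal R_N$ with the following property. If $Z\subset\mathbb R^n$ is compact with $\dim Z<D$ and $a:\mathbb R^n\to\Omega$ is continuous, then there is a continuous $B:\mathbb R^n\to\mathcal K$ with $[B(x)a(x)]\in\mathcal T_\delta$ for all $x\in Z$.*

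*Proof.* At stage $j=0,\dots,D-1$ of the construction below, Lemma 4.1 is applied to sets given by a fixed formula in which only real coefficients vary. Their complexity is thus at most some $c_j$ depending only on $j,N,m$.

We choose the constants downwards, starting with $\delta_{D-1}=\delta/2$. Given $\delta_j$, let $\mathcal G_j$ be the convex hull of $I$ and the set from Lemma 4.1 for $(c_j,\delta_j)$. For $j\geq1$, the invariance of $\mathcal T$ and uniform continuity yield $0<\delta_{j-1}\le\delta_j$ with
$$[Cu]\in\mathcal T_{\delta_j}\quad\text{for all }C\in\mathcal G_j,\ u\in\mathcal T_{2\delta_{j-1}}. \tag{8}$$
Put $\mathcal K_0=\mathcal G_0$, $\mathcal K_j=\operatorname{conv}(\mathcal G_j\mathcal K_{j-1})$ and $\mathcal K=\mathcal K_{D-1}$. These sets increase and contain $I$. Choose $\eta>0$ such that $\|[Bu]-[Bu']\|\le\delta_0$ whenever $B\in\mathcal K$ and $u,u'\in\Omega$ satisfy $\|u-u'\|\le\eta$.

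Now let $Z$ and $a$ be given. Take a finite open cover of $Z$ of multiplicity at most $D$, on each member of which $a$ oscillates by at most $\eta$. Its nerve has dimension less than $D$, and a subordinate partition of unity defines a continuous mapping $\phi$ from $Z$ to the nerve. For each simplex $\sigma$, let $a^\sigma$ be the value of $a$ at a common point of the corresponding members.

We construct a continuous mapping $b$ on the nerve such that, on each closed $j$-simplex $\sigma$,
$$b(t)\in\mathcal K_j\quad\text{and}\quad[b(t)a^\sigma]\in\mathcal T_{\delta_j}. \tag{9}$$
At a vertex, apply Lemma 4.1 to $\{a^\sigma\}$.

Let $j\ge1$. Write the points of $\sigma$ as $(1-\lambda)o+\lambda t$, with $o$ the barycenter, $t\in\partial\sigma$ and $\lambda\in[0,1]$. Put $b_0(\lambda,t)=(1-\lambda)I+\lambda b(t)\in\mathcal K_{j-1}$. The set of all $b_0(\lambda,t)a^\sigma$ is semialgebraic of dimension at most $j$. Let $C\in\mathcal G_j$ be the matrix which Lemma 4.1 provides for it, and extend $b$ to $\sigma$ by
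$$C\,b_0(2\lambda,t)\quad(\lambda\le\tfrac12),\qquad\big((2-2\lambda)C+(2\lambda-1)I\big)\,b(t)\quad(\lambda\ge\tfrac12).$$
For $\lambda\le\frac12$, (9) holds by the choice of $C$. For $\lambda\ge\frac12$, note that $\|a^\sigma-a^{\sigma'}\|\le\eta$ for every facet $\sigma'$. Hence $[b(t)a^\sigma]\in\mathcal T_{2\delta_{j-1}}$, and (8) gives (9).

If $\phi(x)$ lies in the relative interior of $\sigma$, then $\|a(x)-a^\sigma\|\le\eta$. So $B=b\circ\phi$ has the required property on $Z$. Extend it to $\mathbb R^n$ by Tietze's theorem and project onto $\mathcal K$. $\square$

We are now in a position to prove our first main result.

**Theorem 4.3.** *Let $\rho\in\mathcal S_d$ and $n\le\binom{d+3}2-2$. Let $H:\mathbb R^n\to\mathbb R^m$ be continuously differentiable and let $p_1,\dots,p_m$ be finite max-functions. Then there are widths such that (2) is gradient consistent at every point, for every continuously differentiable $g$. They can be taken $C^\infty$ in $x$, with all $x$-derivatives tending to zero locally uniformly.*

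*Proof. Step 1: The exceptional set.* Let $\mathcal H$ be the finite set of functions $H_i-t$, where $t$ is a kink of $p_i$. For a $(d+1)$-tuple $\mathbf h$ from $\mathcal H$, put
$$\sigma_{\mathbf h}(x):=\min_{\|y\|=1}\|\mathbf h'(x)^Ty\|,\qquad\Sigma_{\mathbf h}:=\{x\mid\mathbf h(x)=0,\ \sigma_{\mathbf h}(x)>0\}.$$
The set $\Sigma_{\mathbf h}$ is empty or a manifold of dimension $n-d-1\le D$. Let $Z_{\mathbf h}$ be the union, over $h\in\mathcal H$, of the boundaries of $\Sigma_{\mathbf h}\cap\{h=0\}$ relative to $\Sigma_{\mathbf h}$. It is closed and nowhere dense in $\Sigma_{\mathbf h}$, so $\dim Z_{\mathbf h}<D$.

*Step 2: The widths.* Let $N=n+1$, and let $\iota:\mathbb R^n\to\mathbb R^N$ be the standard embedding. For $k\in\mathbb N$, the vectors
$$a_i^k(x):=\iota\nabla H_i(x)+\big(1/k-\|\nabla H_i(x)\|\big)_+e_N$$
are continuous and never zero. Let $\kappa_k$ bound $\|B\|$ and $\|B^{-1}\|$ on the set $\mathcal K$ belonging to $\delta=1/k$. Define the compact sets
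$$\Sigma^k_{\mathbf h}:=\{x\in\Sigma_{\mathbf h}\mid\|x\|\le k,\ \sigma_{\mathbf h}(x)\ge1/(k\kappa_k^2)\}.$$
Let $B_k$ be given by Proposition 4.2 for $[a^k]$ and $Z_k:=\bigcup_{\mathbf h}(Z_{\mathbf h}\cap\Sigma_{\mathbf h}^k)$. Put
$$u^k(x):=[B_k(x)a^k(x)],\qquad U_k:=\{x\mid u^k(x)\in\mathcal T_{1/k}\}.$$
Then $U_k$ is open and contains $Z_k$. On the compact set $\Sigma_{\mathbf h}^k\setminus U_k$, the zero set of each $h\in\mathcal H$ is therefore relatively open. Hence there is $\eta_k>0$ such that, for all $\mathbf h$ and all $h\in\mathcal H$,
$$x\in\Sigma_{\mathbf h}^k\setminus U_k,\ \ |h(x)|<\eta_k\quad\Longrightarrow\quad h=0\text{ on }\Sigma_{\mathbf h}\text{ near }x. \tag{10}$$

Choose $C^\infty$ functions $\omega_i^k$ with $1\le\omega_i^k/\|B_ka_i^k\|\le1+1/k$. By compactness and uniform continuity, there is a strictly decreasing sequence $\varepsilon_k\downarrow0$ with the following properties. Whenever $0<\mu\le\varepsilon_k$, $\|x\|\le k$, $\|\xi\|\le k$ and $x'=x+\mu\,\iota^TB_k(x)^T\xi$:

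(i) $\mu\omega_i^k(x)\le\eta_k/k$, and the derivatives of $\mu\omega_i^k$ of orders $0,\dots,k$ have norm at most $1/k$ at $x$;

(ii) $\|x'-x\|$, $\|u^k(x')-u^k(x)\|$ and $\kappa_k^2\|H'(x')-H'(x)\|$ are at most $1/k$.

Put $w_i(x,\mu):=\mu\omega_i^k(x)$ for $\varepsilon_{k+1}<\mu\le\varepsilon_k$, using $k=1$ also for $\mu>\varepsilon_1$. By (i) and the remark after Definition 3.1, these are widths with the stated regularity.

*Step 3: Rescaling.* By Lemma 3.2, we must show that every $\theta\in L(\bar x)$ lies in $\Delta(\bar x)$. After passing to a subsequence, $\theta$ is obtained along points $x^k\to\bar x$ and parameters $\mu_k\in(\varepsilon_{k+1},\varepsilon_k]$, where $k$ runs through an infinite subset of $\mathbb N$. We may assume that
$$u^k(x^k)\to u\in\Omega,\qquad h_i(x^k)/w_i(x^k,\mu_k)\to\tau_i\in[-\infty,\infty]\quad(i\in J).$$
Then $\theta_i=F(\tau_i)$. Let $J_0$ be the set of $i\in J$ with $\tau_i$ finite. For $i\in J$ we have $h_i\in\mathcal H$, and we put
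$$x^k(\xi):=x^k+\mu_k\iota^TB_k(x^k)^T\xi,\qquad\varphi_i^k(\xi):=h_i(x^k(\xi))/w_i(x^k,\mu_k).$$
Since $\nabla H_i(\bar x)\ne0$, for large $k$ we have $a_i^k(x^k)=\iota\nabla H_i(x^k)$ and $\omega_i^k(x^k)\ge c/\kappa_k$, with $c>0$ independent of $k$. Thus (ii) gives, locally uniformly in $\xi$,
$$\nabla\varphi_i^k(\xi)=\frac{B_k(x^k)\,\iota\nabla H_i(x^k(\xi))}{\omega_i^k(x^k)}\to u_i,\qquad\varphi_i^k(\xi)\to\tau_i+u_i^T\xi . \tag{11}$$
Moreover, $x^k(\xi)\to\bar x$. Hence $\big[1[\tau_i+u_i^T\xi>0]\big]_{i\in J}$ is a pattern whenever none of the numbers $\tau_i+u_i^T\xi$ vanishes. Its entries outside $J_0$ equal $\theta_i$. It therefore suffices to obtain the conclusion of Lemma 3.3 for the indices in $J_0$.

*Step 4: Verification.* If $(u_i)_{i\in J_0}$ has rank at most $d$, Lemma 3.3 a) applies.

Otherwise, choose $J_1\subset J_0$ indexing $d+1$ independent vectors, and put $\mathbf h=(h_j)_{j\in J_1}$. Let $\xi^0$ solve $\tau_j+u_j^T\xi^0=0$ for $j\in J_1$. By (11) and the inverse function theorem on $\xi^0+\operatorname{span}\{u_j\mid j\in J_1\}$, there are $\xi^k\to\xi^0$ with $\varphi_j^k(\xi^k)=0$ for $j\in J_1$. Put $\tilde x^k=x^k(\xi^k)$. The first relation in (11) and the lower bound on $\omega_j^k(x^k)$ give $\sigma_{\mathbf h}(\tilde x^k)\ge c'/\kappa_k^2$ for some $c'>0$. Hence $\tilde x^k\in\Sigma_{\mathbf h}^k$ for large $k$.

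If $\tilde x^k\in U_k$ infinitely often, then $u$ is thin by (ii). We apply Lemma 3.3 a) to $u$, with arbitrary real offsets outside $J_0$, and discard the entries outside $J_0$.

Otherwise, $\tilde x^k\notin U_k$ for large $k$. Let $i\in J_0$. Since $\varphi_i^k(\xi^k)$ is bounded, (i) gives $|h_i(\tilde x^k)|<\eta_k$ eventually. By (10), $h_i$ vanishes on $\Sigma_{\mathbf h}$ near $\tilde x^k$. Therefore $\varphi_i^k(\xi^k)=0$, and $\nabla\varphi_i^k(\xi^k)$ lies in the span of the $\nabla\varphi_j^k(\xi^k)$, $j\in J_1$. The latter vectors have independent limits. It follows that $(u_i)_{i\in J_0}$ has rank $d+1$ and that $\tau_i=-u_i^T\xi^0$ for all $i\in J_0$. Now Lemma 3.3 b) applies. $\square$

## 5 Sharpness of the dimension bound

We shall attach a quadratic form to arbitrary widths and use Brouwer's theorem to find a point where it is a multiple of the identity. Forcing a continuous field of quadratic forms to be round somewhere is an idea known from topological versions of Dvoretzky's theorem, see Dol'nikov and Karasev [9]. Here a boundary condition takes the place of their vector bundles.

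Put $r:=d+1$. A subset of a finite set $A$ is called *large* if it omits at most $r-1$ elements.

**Lemma 5.1.** *Let $\rho\notin\mathcal S_r$. Then there are a finite set $A$ of unit vectors in $\mathbb R^r$ and $c>0$ such that:*

*a) For every large $A'\subset A$, the matrices $aa^T$, $a\in A'$, span the symmetric matrices.*

*b) For no large $A'\subset A$ is there a random vector $Y$ with $a^TY\sim X$ for all $a\in A'$.*

*c) If $T\in\mathbb R^{r\times r}$ and $\|T\|\ge1$, then $\{a\in A\mid\|Ta\|>c\}$ is large.*

*Proof.* Take a dense sequence of unit vectors, any $r$ of which are independent, and let $A_k$ consist of its first $k$ terms. The sequence contains $r$ disjoint finite sets with the spanning property. So a) holds for $A_k$ with $k$ large.

Suppose that b) fails for infinitely many $k$, with sets $A_k'$ and vectors $Y_k$. Along a subsequence, all but at most $r-1$ terms of the sequence lie eventually in $A_k'$. The $Y_k$ are then tight. A weak limit $Y$ satisfies $a^TY\sim X$ for a dense set of unit vectors, hence for all of them. This contradicts $\rho\notin\mathcal S_r$.

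Fix $A=A_k$ with $k$ large. Then c) holds for small $c$, because any $r$ elements of $A$ form a basis. $\square$

**Theorem 5.2.** *Let $d\geq1$, let $\rho\notin\mathcal S_{d+1}$ have finite variance, and let $n\ge\binom{d+3}2-1$. Then there are $m$ and a $C^\infty$ mapping $H:\mathbb R^n\to\mathbb R^m$ with the following property. For $p_i=(\cdot)_+$ and every choice of widths, there are a linear $g$ and a point at which (2) is not gradient consistent.*

*Proof. Step 1: The mappings.* We use variables $x=(y,t,M)$, where $y\in\mathbb R^r$, $t\in\mathbb R$, and $M$ is a symmetric $r\times r$ matrix of trace zero. Their number is $r+1+D=\binom{d+3}2-1$. Any further variables do not enter $H$ and are set to zero in the test points below.

Choose $\psi\in C^\infty(\mathbb R)$ with $\psi=0$ on $(-\infty,-1]$ and $\psi=1$ on $[0,\infty)$. By spectral calculus, put
$$T(M):=\psi(M),\qquad K(M):=(-I-M)_+ .$$
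The mapping $T$ is $C^\infty$, as one sees by locally replacing $\psi$ with a compactly supported function and writing that function as a Fourier integral. The mapping $K$ is continuous, and $K(M)T(M)=0$. Since $M$ has a nonnegative eigenvalue, $\|T(M)\|\ge1$.

Let $A$ and $c$ be as in Lemma 5.1. For a finite set $\Lambda\subset\mathbb Q$ containing $0$, define
$$H_{a,\tau}(y,t,M):=a^TT(M)y+\tau t^2\qquad(a\in A,\ \tau\in\Lambda). \tag{12}$$
We claim that some $\Lambda$ gives the required mapping. Suppose not. Then, by Lemma 3.2, for every $\Lambda$ there are widths $w_{a,\tau}$ with $L(\bar x)\subset\Delta(\bar x)$ for all $\bar x$.

For $\lambda\in\mathbb R^A$, let $Q(M,\lambda)$ be the symmetric matrix $Q$ minimizing
$$\sum_{a\in A}\big(\|T(M)a\|-c\big)_+\,\big(a^TQa-\lambda_a^2\big)^2 . \tag{13}$$
By Lemma 5.1 a) and c), it is unique and continuous in $(M,\lambda)$. It is homogeneous of degree two in $\lambda$, and it does not depend on those $\lambda_a$ with $\|T(M)a\|\le c$.

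Let $\mathcal M$ be the ball $\|M\|_F\le2r$ in the space of symmetric matrices of trace zero. Call $(M,\lambda)$ *balanced* if $M\in\mathcal M$ and
$$Q(M,\lambda)=\alpha I-\beta M\quad\text{with }\alpha\in\mathbb R,\ \beta\ge0,\text{ and }\beta=0\text{ if }\|M\|_F<2r. \tag{14}$$
Equivalently, the trace-free part $Q^\circ$ of $Q(M,\lambda)$ is such that $-Q^\circ$ is normal to $\mathcal M$ at $M$. This property is preserved under limits and under scaling of $\lambda$.

*Step 2: A balanced point.* Fix $\Lambda$, corresponding widths, and $\mu_k\downarrow0$. Put $\lambda^k(M):=[w_{a,0}((0,0,M),\mu_k)]_{a\in A}$. By Brouwer's theorem, the mapping which sends $M\in\mathcal M$ to the projection of $M-Q(M,\lambda^k(M))^\circ$ onto $\mathcal M$ has a fixed point $M^k$. The pair $(M^k,\lambda^k(M^k))$ is balanced.

We may assume that $M^k\to\bar M$. Put $\bar x=(0,0,\bar M)$ and $A'=\{a\in A\mid T(\bar M)a\ne0\}$. The set $A'$ is large, and $J=A'\times\Lambda$ at $\bar x$. Let $\varepsilon_k=\max_{a\in A'}\lambda_a^k(M^k)$, which tends to zero. Along a subsequence,
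$$w_{a,\tau}((0,0,M^k),\mu_k)/\varepsilon_k\to\lambda_{a,\tau}\in[0,\infty]\qquad\text{for }(a,\tau)\in J. \tag{15}$$
Put $\lambda_a=\lambda_{a,0}$ on $A'$ and $\lambda_a=0$ elsewhere. Then $\max_a\lambda_a=1$. Moreover, $(\bar M,\lambda)$ is balanced, since the weights in (13) at $M^k$ eventually vanish outside $A'$.

*Step 3: A random vector.* Patterns are attained on open sets, hence at points with $t\ne0$. So every pattern at $\bar x$ has the form
$$\big[1[a^T\xi+\tau>0]\big]_{(a,\tau)\in J},\qquad\xi=T(M)y/t^2, \tag{16}$$
with $M$ as close to $\bar M$ as we wish. Since $K(M)\xi=0$, we can achieve $\|K(\bar M)\xi\|\le\eta\|\xi\|$ for any given $\eta>0$.

If the point $(0,0,M^k)$ is moved by $O(\sqrt{\varepsilon_k})$, then $\sqrt{w_{a,\tau}}$ changes by $o(\sqrt{\varepsilon_k})$, due to (5). Hence the limits (15) remain the same. We use this for two kinds of test points, with the conventions $b/0=\pm\infty$ according to the sign of $b\ne0$, and $b/\infty=0$.

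First take the points $(\varepsilon_ky,0,M^k)$. They yield an element of $L(\bar x)$ whose entry $(a,\tau)$ is $F(b/\lambda_{a,\tau})$, provided that $b:=a^TT(\bar M)y\ne0$. By (16), all elements of $\Delta(\bar x)$ are nondecreasing in $\tau$. Using both $y$ and $-y$, and the symmetry of $\rho$, we get
$$F(b/\lambda_{a,\tau})=F(b/\lambda_a)\quad\text{for all }b\ne0,\ (a,\tau)\in J.$$
The functions $b\mapsto F(b/\ell)$ are distinct for distinct $\ell\in[0,\infty]$. Hence $\lambda_{a,\tau}=\lambda_a$.

Next take the points $(0,\sqrt{\varepsilon_k},M^k)$. They yield an element of $L(\bar x)$ with entries $F(\tau/\lambda_a)$ for $\tau\ne0$. It is a convex combination of the patterns (16). Thus there is a finitely supported random vector $Y$ with $\|K(\bar M)Y\|\le\eta\|Y\|$ and
$$\Pr(a^TY+\tau>0)=F(\tau/\lambda_a)\qquad(a\in A',\ \tau\in\Lambda\setminus\{0\}). \tag{17}$$

*Step 4: The contradiction.* Apply Steps 2 and 3 to sets $\Lambda_j$ increasing to $\mathbb Q$, with $\eta=1/j$. Along a subsequence, $A'$ is constant, and the balanced pairs converge to a balanced pair $(M,\lambda)$ with $\max_{a\in A'}\lambda_a=1$. The random vectors are tight by (17), because $A'$ spans $\mathbb R^r$ and all scale factors are at most $1$. A weak limit $Y$ satisfies
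$$a^TY\sim\lambda_aX\quad(a\in A'),\qquad K(M)Y=0\quad\text{almost surely}.$$
Since $X$ has finite variance, the positive semidefinite matrix $Q:=\mathbb E[YY^T]/\mathbb E[X^2]$ exists, and $a^TQa=\lambda_a^2$ on $A'$. The weights in (13) vanish outside $A'$. Hence $Q=Q(M,\lambda)$, so $Q$ has the form (14), and $Q\ne0$.

Suppose that $\|M\|_F=2r$. Then the least eigenvalue of $M$ is below $-1$, for otherwise $\|M\|_F\le\|I+M\|_F\le\operatorname{tr}(I+M)=r$. A corresponding eigenvector $e$ lies in the range of $K(M)$. Thus $e^TY=0$ almost surely, and $Qe=0$. By (14), however, $e$ belongs to the largest eigenvalue of $Q$. This gives $Q=0$, which is false.

Consequently $\|M\|_F<2r$ and $Q=\alpha I$. So $\lambda_a=1$ for all $a\in A'$, which contradicts Lemma 5.1 b). $\square$

Combining Theorems 4.3 and 5.2 with Example 2.2 and Schoenberg's theorem gives the answer to our question.

**Corollary 5.3.** *Let $\rho$ have finite variance, and put $d=\sup\{k\mid\rho\in\mathcal S_k\}$. Then the following are equivalent:*

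*a) For every continuously differentiable $H$ on $\mathbb R^n$ and every $G$ as in (1), there are widths which make (2) gradient consistent at all points, for all continuously differentiable $g$.*

*b) $n\le(d^2+5d+2)/2$.*

*The bound is $13$ for the uniform density and $26$ for the Epanechnikov density. Statement a) holds for all $n$ if and only if $\rho$ is a scale mixture of centered normal densities.*

## 6 Final remarks

We determined, for densities of finite variance, the dimensions in which variable widths can always replace the rank and sign conditions of [5].

The obstruction in Theorem 5.2 needs a nonlinear inner mapping. If $H$ is affine with nonconstant components, choose $e$ with $e^T\nabla H_i\ne0$ for all $i$, and put $w_i=\mu|e^T\nabla H_i|$. Then $F(h_i(x)/w_i)=\Pr(h_i(x+\mu Xe)>0)$, and Lemma 3.2 gives gradient consistency for every density and every $n$.

Some restriction on the variation of the widths belongs to the question. For the plus function, $w\mapsto s_p(t,w)$ attains every value above $(t)_+$. Unrestricted widths could therefore reproduce the values of the smoothing function of the normal density.

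Both theorems are existence results. We give no practical procedure for computing the widths, and no bound on the number of components in (12). We do not know whether (3) remains sharp for densities of infinite variance, for widths that may depend on $g$, or when the second condition in (5) is weakened to $\nabla_xw_i\to0$.
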